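# Cramér-type moderate deviations for general self-normalized statistics with non-negligible non-linear remainders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T_n=(\sum_i X_i+D_{1n})/\{(1+D_{2n})\sum_i Y_i^2\}^{1/2}$, where the pairs $(X_i,Y_i)$ are independent. Existing Cramér-type theorems for general remainders $D_{1n},D_{2n}$ treat them as errors, which typically confines the approximation to $x=o(n^{1/6})$. We move into the main term any part of the remainders that obeys weighted bounds on its mean and on its first and second differences. Under third moments and the Gao–Shao–Shi condition linking $X_i$ to $Y_i$, the correction to the normal tail is given by a minimum-entropy problem over product laws. Apart from the contribution of the remaining part and an explicit exceptional probability, the relative error in the usual scaling is $O(x/\sqrt n)$ for $1\le x\le c\sqrt n$. Both extra terms are removed for Studentized L-statistics with a finite third moment and a $C^2$ weight that vanishes at neither endpoint.

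*Keywords:* Cramér-type moderate deviation; non-linear statistics; relative entropy; self-normalization; Stein's method

## 1. Introduction

The subject of this paper is the upper tail of
$$T_n=\frac{S_n+D_{1n}}{V_n(1+D_{2n})^{1/2}},\qquad S_n=\sum_{i=1}^nX_i,\quad V_n^2=\sum_{i=1}^nY_i^2,$$
in the range where the remainders can no longer be neglected.

Without remainders and with $Y_i=X_i$, Cramér-type theorems were proved by Shao (1999), Jing, Shao and Wang (2003) and Wang (2011). Gao, Shao and Shi (2022) allowed $Y_i\ne X_i$, and Shao and Zhou (2016) allowed remainders. The manuscript of Liu, Shao and Xu combines these two extensions. Its Theorem 2.1 gives upper and lower bounds for $\mathbb P(T_n\ge x)$ of the form
$$[1-\Phi(x)]\,\Psi_x^*\,e^{O(R_x)}\{1+O((1+x)L_{3,n}+Q_{n,x})\},\tag{1.1}$$
with $\mathbb P(|D_{1n}|>V_n/4x)+\mathbb P(|D_{2n}|>1/4x^2)$ added to the upper bound. Here
$$\Psi_x^*=\exp\Big\{x^3\sum_i\big(\mathbb EX_i^3/6-\mathbb EX_iY_i^2/2\big)\Big\},$$
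$L_{3,n}$ and $R_x$ are recalled in Section 2, and $Q_{n,x}$ contains the mean of $x|D_{1n}|+x^2|D_{2n}|$ under a conjugate law.

Under that law $S_n$ is close to $x$. A typical remainder, such as $n^{-1/2}\sum_{i\ne j}X_iX_j$, therefore makes $Q_{n,x}$ of order $x^3/\sqrt n$. This is also the order of $\log\Psi_x^*$. So (1.1) stops being an asymptotic formula at $x\asymp n^{1/6}$, exactly where its correction factor begins to matter.

Theorem 2.1 below overcomes this obstacle. The remainders are still arbitrary, but any part of them that satisfies certain difference bounds enters the exponent. In the usual scaling, that part then costs $x/\sqrt n$ instead of $x^3/\sqrt n$, and no undetermined factor $e^{O(R_x)}$ is left. Neither symmetry nor identical distribution is assumed. Theorem 2.2 applies the result to a class of Studentized L-statistics for all $1\le x\le c\sqrt n$. It shows that the rate $x/\sqrt n$ is optimal, and that $\Psi_x^*$ is in general the wrong correction beyond $n^{1/6}$.

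For Student's statistic at $x\asymp\sqrt n$, Shao (1997) found the exponent, and Jing, Shao and Zhou (2004) proved a saddlepoint formula under a smoothness condition. The recent papers of Liu, Shao, Shi and Xu (2026) and Jing, Liu, Wang and Zhou (2026) concern maxima of partial sums and multivariate sums. Cramér-type results for L-statistics with non-random normalization include Vandemaele and Veraverbeke (1982) and Gribkova (2017).

Several ideas used here come from elsewhere. Minimizing entropy over product laws is the principle of the logarithmic estimates of Chatterjee and Dembo (2016). Second differences are used for concentration by Maurer (2019) and Bobkov, Götze and Sambale (2019). The combination of a conjugate law with a randomized concentration inequality follows Shao and Zhou (2016).

## 2. Main Results

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates in arbitrary measurable spaces, and let $\mathbb P$ be its law. Let $X_i$, $Y_i$ and $Z_i\ge0$ be functions of $\xi_i$ with
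$$\mathbb EX_i=0,\qquad\sum_i\mathbb EX_i^2=\sum_i\mathbb EY_i^2=1,\qquad\sum_i\mathbb EZ_i^2\le1 .$$
The variables $Z_i$ serve only to enlarge the weights $w_i=|X_i|+|Y_i|+Z_i$, and may be zero.

Let $D_{1n}$ and $D_{2n}>-1$ be measurable functions of $\xi$, and put $\hat V_n=V_n(1+D_{2n})^{1/2}$. We read $\{T_n\ge x\}$ as $\{S_n+D_{1n}\ge x\hat V_n\}$. Theorem 2.1 and its proof apply to any non-negative statistic $\hat V_n$.

Given two values $z_i,z_i'$ of the $i$th coordinate, let $\nabla_if$ be the corresponding difference of $f$. For a function $h_i$ of that coordinate, write $[h_i]=h_i(z_i)+h_i(z_i')$. Put $V_{ij}^2=\sum_{l\ne i,j}Y_l^2$.

**Definition.** Let $\varepsilon\ge0$ and $\kappa\ge1$. A pair $(H_1,H_2)$ of functions of $\xi$, bounded by some multiple of $\prod_i(1+w_i+Y_i^2)$, is *$(\varepsilon,\kappa)$-regular* if, for all $i\ne j$ and all arguments,
$$\begin{gathered}
|\mathbb EH_1|+|\mathbb EH_2|\le\varepsilon,\qquad|\mathbb E\nabla_iH_1|\le\varepsilon[w_i],\qquad|\mathbb E\nabla_iH_2|\le\varepsilon[w_i+Y_i^2],\\
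|\nabla_i\nabla_jH_1|\le\varepsilon[w_i][w_j](1+V_{ij}^2),\\
|\nabla_i\nabla_jH_2|\le\kappa[\varepsilon w_i+Y_i^2][\varepsilon w_j+Y_j^2](1+V_{ij}^2).
\end{gathered}\tag{2.1}$$

Fix such a pair, to be thought of as an approximation to $(D_{1n},V_n^2D_{2n})$. The zero pair is always allowed. The part of the remainders that it does not capture is
$$\Delta_n=x(D_{1n}-H_1)-x^2\{\hat V_n-(V_n^2+H_2)_+^{1/2}\}.$$
Let $\bar\Delta\ge0$ be any function of $\xi$ with $|\Delta_n|\le\bar\Delta$ on $\{V_n^2\le2\}$. Let $\bar\Delta^{(i)}\ge0$ be any function of $(\xi_l)_{l\ne i}$.

Fix $c_0\ge0$. As in Gao, Shao and Shi (2022), set $L_{3,n}=\sum_i\mathbb E(|X_i|^3+|Y_i|^3)$ and $r_x=\sum_ir_{x,i}$, where
$$r_{x,i}=\mathbb E\Big[\exp\Big\{\min\Big(\frac{X_i^2}{Y_i^2+c_0\mathbb EY_i^2},2xX_i\Big)\Big\};\,(1+x)|X_i|>1\Big].$$
The quantity $R_x$ in (1.1) is $r_x$ plus the sum of $\mathbb E\min(|t|^3,t^4)$ over the $2n$ variables $t=(1+x)X_i$ and $t=(1+x)Y_i$. Our error parameter is
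$$\gamma=x(L_{3,n}+\varepsilon)+x^{-2}r_x+x\sum_i\mathbb EZ_i^3e^{xZ_i}.$$

Call a product law $\nu$ *admissible* if $\sum_i\mathbb E_\nu(w_i+Y_i^2)<\infty$. For a constant $c_2\in(0,1)$, let $\mathcal M_x$ be the set of admissible laws with $\mathbb E_\nu S_n\ge(1-c_2)x(\mathbb E_\nu V_n^2)^{1/2}$. With KL denoting relative entropy, define
$$I_n(x)=\inf\Big\{\mathrm{KL}(\nu|\mathbb P):\ \nu\in\mathcal M_x,\ \ \mathbb E_\nu(S_n+H_1)\ge x\{\mathbb E_\nu(V_n^2+H_2)\}_+^{1/2}\Big\}\tag{2.2}$$
and $\Psi_{n,x}=\exp\{x^2/2-I_n(x)\}$. Let $\hat{\mathbb P}$ be the usual conjugate law, whose density is proportional to $e^{xS_n-x^2V_n^2/2}$.

**Theorem 2.1.** *There are positive constants $c_1,c_2,C$, depending only on $\kappa$, with the following property. Let $(H_1,H_2)$ be $(\varepsilon,\kappa)$-regular, and suppose that*
$$x\ge1,\qquad\gamma\le c_1,\qquad(1\vee c_0)\,x^2\max_i\mathbb Ew_i^2\le1.\tag{2.3}$$
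*Then (2.2) has a unique minimizer $\mathbb P_*$, and*
$$\mathbb P(T_n\ge x)\le[1-\Phi(x)]\Psi_{n,x}(1+C\gamma+CQ^*_{n,x})+\mathbb P(\{T_n\ge x\}\cap\mathcal B),\tag{2.4}$$
$$\mathbb P(T_n\ge x)\ge[1-\Phi(x)]\Psi_{n,x}(1-C\gamma-CQ^*_{n,x}).\tag{2.5}$$
*Here $\mathcal B=\{\Delta_n>V_n\}\cup\{S_n<((1-c_2)x-1/x)V_n\}$,*
$$Q^*_{n,x}=\mathbb E_*\min(\bar\Delta,1)+x^{-1}\sum_i\mathbb E_*|G_i(\bar\Delta-\bar\Delta^{(i)})|,$$
*and $G_i$ is the logarithm of the $i$th factor of $d\mathbb P_*/d\mathbb P$, centred under $\mathbb P_*$. Moreover,*
$$\log\Psi_{n,x}=\log\mathbb Ee^{xS_n-x^2V_n^2/2}+\hat{\mathbb E}\big(xH_1-x^2H_2/2\big)+O_1x^2\gamma^2,\qquad|O_1|\le C.\tag{2.6}$$

**Remark 2.1 (the zero pair).** Take $H_1=H_2=Z_i=0$ and $\bar\Delta=2x|D_{1n}|+2x^2|D_{2n}|$. For $x\ge1$, the hypotheses of Liu, Shao and Xu imply (2.3), up to the value of the absolute constant $c_1$. If $|D_{1n}|\le V_n/4x$ and $|D_{2n}|\le1/4x^2$, then $|\Delta_n|\le V_n/2$. Hence the last term of (2.4) is at most their additive terms. By (2.6) and Lemmas A.1–A.2 of Gao, Shao and Shi (2022), $\Psi_{n,x}=\Psi_x^*e^{O(R_x)}$.

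This case therefore gives (1.1), with one difference: $Q^*_{n,x}$ averages the remainders under $\mathbb P_*$ rather than $\hat{\mathbb P}$. We do not claim that either average dominates the other. The Berry–Esseen range $0<x<1$ is not treated here.

**Remark 2.2 (regular remainders).** If $(D_{1n},V_n^2D_{2n})$ is itself regular, we can take $\Delta_n=Q^*_{n,x}=0$. When $Y_i=X_i$ we have $r_x\le Cx^3L_{3,n}$. Suppose also that $L_{3,n}+\varepsilon=O(n^{-1/2})$, $\max_i\mathbb EX_i^2=O(1/n)$ and $Z_i=n^{-1/2}$. Then $\gamma=O(x/\sqrt n)$, and (2.3) holds for $1\le x\le c\sqrt n$.

For regular remainders, the exceptional event in (2.4) forces $D_{1n}>c_2xV_n/2$ or $D_{2n}<-c_2/2$. These thresholds exceed those accompanying (1.1) by a factor of order $x^2$. Some exceptional term is needed. If $D_{1n}=n^{-1/2}\sum_{i\ne j}X_iX_j$, $D_{2n}=0$ and $X_i=Y_i$ has power tails, two very large observations produce $T_n\ge x$ with only polynomially small probability.

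We next apply the theorem to L-statistics. Let $\xi_i$ be i.i.d. real variables with distribution function $F$ and empirical distribution function $F_n$. For a distribution function $K$ with finite variance, put
$$\vartheta(K)=\int_0^1J(u)K^{-1}(u)\,du,\qquad h_K(z)=\int_0^zJ(K(t))\,dt,\qquad\sigma^2(K)=\mathrm{Var}_K(h_K).$$
Let $\psi=h_F-\mathbb Eh_F(\xi_1)$, $\Gamma(t)=\mathbb E[\psi(\xi_1);\xi_1\le t]$, and
$$\mathcal I(\tau)=\inf\{\mathrm{KL}(K|F):\ K\text{ has finite variance},\ \vartheta(K)-\vartheta(F)\ge\tau\sigma(K)\}.$$

**Theorem 2.2.** *Assume $\mathbb E|\xi_1|^3<\infty$, $J\in C^2[0,1]$, $J(0)J(1)\ne0$ and $\sigma(F)>0$, and scale $J$ so that $\sigma(F)=1$. Let $T_n=\sqrt n\{\vartheta(F_n)-\vartheta(F)\}/\sigma(F_n)$. Then, for $1\le x\le c\sqrt n$ and $0<\tau\le c$,*
$$\mathbb P(T_n\ge x)=[1-\Phi(x)]\exp\{x^2/2-n\mathcal I(x/\sqrt n)\}\{1+O(x/\sqrt n)\},\tag{2.7}$$
$$\frac{\tau^2}2-\mathcal I(\tau)=\log\int e^{\tau\psi-\tau^2\psi^2/2}dF+\frac{\tau^3}2\int J'(F(t))\Gamma(t)^2dt+O(\tau^4).\tag{2.8}$$
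*The constant $c>0$ and the implied constants depend only on $F$ and $J$.*

**Remark 2.3.** The first term on the right of (2.8) is $-\tau^3\mathbb E\psi(\xi_1)^3/3+o(\tau^3)$, and it accounts for $\Psi_x^*$. The second term comes from the remainders. For Gini's mean difference, $J$ is a positive multiple of $2u-1$, so this term is positive. Hence $\mathbb P(T_n\ge x)/\{[1-\Phi(x)]\Psi_x^*\}\to\infty$ when $n^{1/6}\ll x\ll n^{1/2}$.

The error in (2.7) cannot be improved. For $J\equiv1$ and symmetric signs $\xi_i$, the left side is a binomial tail with relative jumps of order $x/\sqrt n$, while the main term is continuous in $x$.

## 3. Proofs

Until the proof of Theorem 2.2, the constants $C,c$ and those implied by $O(\cdot)$ depend only on $\kappa$. We choose $\delta\in(0,1/4]$ small in terms of $\kappa$, put $c_2=\delta/100$, and then take $c_1$ small in terms of $\kappa$ and $\delta$. Constants that also depend on $\delta$ are written $C_\delta$.

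For admissible $\nu$, define
$$B_\nu=\mathbb E_\nu(V_n^2+H_2),\qquad\Lambda(\nu)=x\mathbb E_\nu(S_n+H_1)-x^2(B_\nu)_+^{1/2}.$$
Write $\Lambda$ for the value of this functional at the point mass at $\xi$. Then $\{T_n\ge x\}=\{\Lambda+\Delta_n\ge0\}$. Theorem 2.1 follows from three propositions, each stated under (2.3).

**Proposition 3.1.** *There are $\lambda=1+O(\gamma)$ and a law $\mathbb P_*\in\mathcal M_x$, equivalent to $\mathbb P$, with $\Lambda(\mathbb P_*)=0$ and the following properties. Put $I=\mathrm{KL}(\mathbb P_*|\mathbb P)$, $G=\sum_iG_i$ and $\sigma_*^2=\mathbb E_*G^2$.*

*(i) Each of $2I$, $\sigma_*^2$, $x\mathbb E_*S_n$, $x^2\mathbb E_*V_n^2$ and $x^2B_{\mathbb P_*}$ equals $x^2(1+O(\gamma))$. Also $\sum_i\mathbb E_*|G_i|^3\le C\gamma x^2$.*

*(ii) If $\nu\in\mathcal M_x$ and $\mathrm{KL}(\nu|\mathbb P)\le(1/2+c_2)x^2$, then $|\mathbb E_\nu V_n^2-1|\le\delta$ and*
$$\tfrac12\mathrm{KL}(\nu|\mathbb P_*)\le\mathrm{KL}(\nu|\mathbb P)-\lambda\Lambda(\nu)-I\le\tfrac32\mathrm{KL}(\nu|\mathbb P_*).\tag{3.1}$$

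*(iii) $x^2/2-I$ equals the right side of (2.6).*

**Proposition 3.2.** *Let $\mathcal A=\{S_n\ge((1-c_2)x-1/x)V_n\}$ and $\mathcal C=\{|V_n^2-1|\le\delta,\ G\ge-3\delta x^2-2\}$. Then $\mathbb P(\mathcal A\setminus\mathcal C)\le C_\delta\gamma x^{-1}e^{-I}$.*

**Proposition 3.3.** *We have $\mathbb P_*(V_n^2>2)\le C\gamma/x$. There is a random variable $\Theta\ge|\lambda\Lambda-G|$ such that, with $\Xi=\min(\Theta,1)+\min(\bar\Delta,1)$,*
$$\mathbb P_*(|G|\le t\Xi)\le Ct(\gamma+Q^*_{n,x})/x\qquad(t\ge1),\tag{3.2}$$
$$\mathbb P_*(a\le G\le a+1,\ \Theta>t+1)\le C\gamma x^{-1}e^{-2t}\qquad(a\in\mathbb R,\ 1\le t\le3\delta x^2).\tag{3.3}$$

**Proof of Theorem 2.1.** By Proposition 3.1, $\mathbb P_*$ is the unique minimizer in (2.2), $I=I_n(x)$, and (2.6) holds. Also $d\mathbb P/d\mathbb P_*=e^{-I-G}$.

The function $M(s)=e^{s^2/2}[1-\Phi(s)]=\int_0^\infty e^{-st}d\Phi(t)$ satisfies $|M'(s)|\le s^{-2}$ and $M(x)\ge c/x$. The Berry–Esseen theorem and Proposition 3.1(i) give
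$$\mathbb E_*[e^{-G};G\ge0]=\int_0^\infty e^{-t}\,\mathbb P_*(0\le G\le t)\,dt=M(\sigma_*)+O(\gamma/x)=M(x)(1+O(\gamma)).\tag{3.4}$$
Note that $e^{-I}M(x)=[1-\Phi(x)]\Psi_{n,x}$.

For the upper bound, let $\mathcal D=(\{T_n\ge x\}\cap\mathcal C)\setminus\mathcal B$. On $\mathcal D$ we have $\Delta_n\le2\min(\bar\Delta,1)$, and hence $G\ge-\Theta-4\min(\bar\Delta,1)$. If $-6\le G<0$, this gives $|G|\le6\Xi$. If $-k-1\le G<-k$ for an integer $k\ge6$, it gives $\Theta>k-4$, while $k\le3\delta x^2+2$ by the definition of $\mathcal C$. By (3.2) and (3.3),
$$\mathbb E_*[e^{-G};\mathcal D,\,G<0]\le\frac{C(\gamma+Q^*_{n,x})}x+\frac{C\gamma}x\sum_{k\ge6}e^{k+1-2(k-5)}\le\frac{C(\gamma+Q^*_{n,x})}x .$$
Together with (3.4) and Proposition 3.2, this proves (2.4).

For the lower bound, observe that $G\le\Theta+2\bar\Delta$ on $\{T_n<x,\,V_n^2\le2\}$. If also $0\le k\le G<k+1$, then $G\le2(k+1)\Xi$. Hence
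$$\mathbb E_*[e^{-G};G\ge0,\,T_n<x]\le\mathbb P_*(V_n^2>2)+\sum_{k\ge0}e^{-k}\,\mathbb P_*(|G|\le2(k+1)\Xi)\le\frac{C(\gamma+Q^*_{n,x})}x.$$
Subtracting this from (3.4) proves (2.5). □

**Proof of Proposition 3.1.** We begin with notation and three lemmas. Put $u_i=xX_i$, $v_i=xY_i$, $a_i=x(\mathbb Ew_i^2)^{1/2}\le1$, and
$$\omega_i=xw_i+a_i,\qquad U_i=\omega_i+v_i^2,\qquad W_i=u_i-(v_i^2-\mathbb Ev_i^2)/2,$$
$$\rho_i=\mathbb E\omega_i^3+r_{x,i}+x^3\mathbb EZ_i^3e^{xZ_i}.$$
Then
$$\sum_i\rho_i\le C\gamma x^2,\qquad\sum_ia_i^2\le9x^2,\qquad a_i^3\le\rho_i,\qquad\mathbb EU_i\le3a_i\le3U_i.$$
On $\{U_i\le1\}$ we have $U_i\le2\omega_i$. On $\{U_i>1\}$ we have $\omega_i>1/2$, so
$$\mathbb E[1+U_i+\omega_iU_i;\,U_i>1]\le C\rho_i.\tag{3.5}$$

Let $m_i=1\{U_i>1\}\sup_{0\le t\le2}(tu_i-t^2v_i^2/4)$ and $\eta=1/400$. We claim that
$$\mathbb E[e^{m_i}+e^{W_i+4\eta U_i};\,U_i>1]\le C\rho_i.\tag{3.6}$$
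If $u_i\le1$, then $m_i\le2$. If $u_i>1$, use $tu_i\le u_i^2/(v_i^2+s)+t^2(v_i^2+s)/4$ with $s=c_0\mathbb Ev_i^2\le1$. It shows that $m_i$ exceeds the minimum in the definition of $r_{x,i}$ by at most $1$. This bounds the first term of (3.6).

For the second term, $U_i\le|u_i|+2v_i^2+xZ_i+2$ gives
$$W_i+4\eta U_i\le C+y_i+0.01\,xZ_i,\qquad y_i=u_i+0.01|u_i|-0.48v_i^2 .$$
On $\{U_i>1\}$ we have $9y_i/8\le m_i$. Since $e^{s+t}\le e^{9s/8}+e^{9t}$, the second term is at most $C(e^{m_i}+e^{xZ_i})$ there. Now (3.6) follows from $e^t\le e+t^3e^t$ for $t\ge0$.

Let $\mathbb B$ be the Banach space of families $g=(g_i(\xi_i))_{i\le n}$ with $\mathbb Eg_i=0$ and finite norm
$$\|g\|=\inf\{t\ge0:\ |g_i|\le tU_i\text{ everywhere, for all }i\}.$$
Then $\|W\|\le1$. Let $\mathbb B_0=\{g:\|g-W\|\le\eta\}$. For $g\in\mathbb B_0$, let $\mathbb P_g$ be the product law with marginal densities $q_i=e^{g_i}/\mathbb Ee^{g_i}$. Thus $\hat{\mathbb P}=\mathbb P_W$. For a function $f_i$ of $\xi_i$, write $\bar f_i=f_i1\{U_i\le1\}$.

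**Lemma 3.1.** *Let $g\in\mathbb B_0$ and $f\in\mathbb B$.*

*(a) $\mathbb E_gU_i^2e^{\eta U_i}\le C(a_i^2+\rho_i)$, and $\mathbb E_gU_i^pe^{\eta U_i}\le C_p\rho_i$ for $p\ge3$.*

*(b) $\mathbb E\omega_i|q_i-1|\le C(a_i^2+\rho_i)$ and $\mathbb E\omega_i^2|q_i-1|\le C\rho_i$.*

*(c) $\mathbb E_gf_i=\mathbb E\bar f_i\bar g_i+O(\|f\|\rho_i)$.*

*(d) If $|\lambda-1|\le\eta$ and $\|g-\lambda W\|=O(\gamma)$, then $x\mathbb E_gS_n=\lambda x^2+O(\gamma x^2)$. In that case each of $\sum_i\mathbb E_gg_i$, $\sum_i\mathrm{Var}_gg_i$, $2\sum_i\log\mathbb Ee^{g_i}$ and $2\mathrm{KL}(\mathbb P_g|\mathbb P)$ equals $\lambda^2x^2+O(\gamma x^2)$.*

*(e) For $0\le\alpha\le1$ and $0\le\theta\le2$, let $h_i=\alpha\bar u_i-\theta\bar v_i^2+m_i$. Then $\mathbb Ee^{h_i}=1+\alpha^2\mathbb Eu_i^2/2-\theta\mathbb Ev_i^2+O(\rho_i)$. If $\theta\ge\alpha^2/4$, then $h_i\ge\alpha u_i-\theta v_i^2$.*

*Proof.* Jensen's inequality gives $\mathbb Ee^{g_i}\ge1$, so $q_i\le e^{W_i+\eta U_i}$. Hence (a) follows from (3.6).

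In the other expectations, $\{U_i>1\}$ contributes $O(\rho_i)$ by (3.5) and (3.6). On $\{U_i\le1\}$ we use Taylor's formula. This gives (e), and also
$$\mathbb Ee^{g_i}=1+\tfrac12\mathbb E\bar g_i^2+O(\rho_i),\qquad\mathbb Ef_i(e^{g_i}-1)=\mathbb E\bar f_i\bar g_i+O(\|f\|\rho_i).$$
Since $\mathbb E\bar U_i^2\le Ca_i^2$, we get $0\le1-1/\mathbb Ee^{g_i}\le C(a_i^2+\rho_i)$. Thus $|q_i-1|\le C(\omega_i+\rho_i)$ on $\{U_i\le1\}$. Using $a_i^4\le\rho_i$, we obtain (b), (c) and $\log\mathbb Ee^{g_i}=\frac12\mathbb E\bar g_i^2+O(\rho_i)$.

By (a) and (b), $\mathbb E_gg_i^2=\mathbb E\bar g_i^2+O(\rho_i)$. By (a) and (c),
$$(\mathbb E_gg_i)^2\le C\min\{(a_i^2+\rho_i)^2,\ a_i^2+\rho_i\}\le C\rho_i.$$
Part (d) now follows by summation, because $\bar g_i=\lambda\bar u_i+O(\omega_i^2+\gamma\omega_i)$, $|\bar g_i|\le C\omega_i$ and $\mathbb E\bar u_i^2=\mathbb Eu_i^2+O(\rho_i)$. □

Define $b_i=(\sqrt\gamma\,\omega_i+v_i^2)/x$, so that $\sqrt\gamma\,U_i\le xb_i\le U_i$. When working under $\mathbb P_g$, put $\tilde b_i=b_i+\mathbb E_gb_i$. Since $v_i^4\le U_i^3$, Lemma 3.1(a) gives
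$$\sum_i\mathbb E_gb_i^2e^{\eta U_i}\le C\gamma.\tag{3.7}$$
Let $\pi(y)=\min(y^2/\gamma,\,xy)$.

**Lemma 3.2.** *Under $\mathbb P_g$, let $M=\sum_ie_i$ be a sum of martingale differences for the natural filtration of $\xi$, with $|e_i|\le C\tilde b_i$. Then*
$$\log\mathbb E_ge^{sM}\le C\gamma s^2\quad(|s|\le cx),\qquad\mathbb P_g(|M|>y)\le C\gamma y^{-2}e^{-c\pi(y)}\quad(y>0).$$

*Proof.* The conditional mean of $e^{se_i}$ is at most $1+Cs^2\mathbb E_g\tilde b_i^2e^{C|s|\tilde b_i}$. By convexity, this is at most $1+Cs^2\mathbb E_gb_i^2e^{\eta U_i}$ when $|s|\le cx$. So (3.7) gives the first bound.

Markov's inequality for $\cosh(sM)-1$, with $\cosh t-1\ge ct^2e^{t/2}$, then gives $\mathbb P_g(|M|>y)\le C\gamma y^{-2}e^{C\gamma s^2-sy/2}$. Take $s=c\min(y/\gamma,x)$. □

**Lemma 3.3.** *Let $f$ be bounded by a multiple of $\prod_i(1+w_i+Y_i^2)$, and suppose $|\nabla_i\nabla_jf|\le[\beta_i][\beta_j](1+V_{ij}^2)$, where $0\le\beta_i\le CU_i$. Let $\mu,\nu$ be admissible with $\mathbb E_\mu V_n^2\le2$ and $\mathbb E_\nu V_n^2\le2$, and put $d_\beta=\sum_j\int\beta_j|d\nu_j-d\mu_j|$. Then*
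$$|\mathbb E_\nu\nabla_if-\mathbb E_\mu\nabla_if|\le5[\beta_i]d_\beta,\qquad\Big|\mathbb E_\nu f-\mathbb E_\mu f-\sum_i\int\mathbb E_\mu(f|\xi_i)\,d(\nu_i-\mu_i)\Big|\le5d_\beta^2.$$

*Proof.* If a function $h$ of $\xi_j$ satisfies $|\nabla_jh|\le[\beta_j]$, then $\sup(h-\beta_j)\le\inf(h+\beta_j)$. So $h$ is within $\beta_j$ of a constant, and $|\int h\,d(\nu_j-\mu_j)|\le\int\beta_j|d\nu_j-d\mu_j|$.

Call a product law a hybrid if each of its marginals is that of $\mu$ or of $\nu$. Under a hybrid, $1+V_n^2$ has mean at most $5$. Switching the $j$th marginal therefore changes the mean of $\nabla_if$ by at most $5[\beta_i]\int\beta_j|d\nu_j-d\mu_j|$. This proves the first bound, also with any hybrid in place of $\nu$.

For the second bound, write $\mathbb E_\nu f-\mathbb E_\mu f=\sum_i\int\mathbb E_{\mu^i}(f|\xi_i)\,d(\nu_i-\mu_i)$, where the hybrid $\mu^i$ has marginal $\nu_j$ exactly for $j<i$. Apply the opening observation to $\mathbb E_{\mu^i}(f|\xi_i)-\mathbb E_\mu(f|\xi_i)$. □

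*Step 1: construction of $\mathbb P_*$.* Let $N_1=xH_1$ and $N_2=x^2H_2$. By (2.1), Lemma 3.3 applies to them with, respectively,
$$\beta_i=\sqrt\gamma\,\omega_i/x\qquad\text{and}\qquad\beta_i=\sqrt\kappa\,(\gamma\omega_i+v_i^2)/x.\tag{3.8}$$
Both weights are at most $Cb_i$. Define
$$d(\mu,\nu)=x^{-2}\sum_j\int(\gamma\omega_j+v_j^2)|d\nu_j-d\mu_j|.$$
For $g,g'\in\mathbb B_0$ we have
$$d(\mathbb P,\mathbb P_g)\le C\gamma,\qquad d(\mathbb P_g,\mathbb P_{g'})\le C\gamma\|g-g'\|.\tag{3.9}$$
The first bound is Lemma 3.1(b). For the second, differentiate along the segment $g^t$ from $g$ to $g'$. We have $|\partial_tq_j|\le\|g-g'\|(U_j+\mathbb E_{g^t}U_j)q_j$. So the distance is at most $C\|g-g'\|x^{-2}\sup_t\sum_j\mathbb E_{g^t}(\gamma U_j^2+U_j^3)$, and Lemma 3.1(a) applies.

Let $N^\nu_{k,i}$ be $\mathbb E_\nu(N_k|\xi_i)$ centred under $\mathbb P$. By (2.1), $\|N_k^{\mathbb P}\|\le C\gamma$. For $\mu,\nu\in\{\mathbb P\}\cup\{\mathbb P_g:g\in\mathbb B_0\}$, Lemma 3.3 and (3.9) give in turn
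$$\|N_k^\nu-N_k^\mu\|\le Cd(\mu,\nu),\qquad\|N_k^\nu\|\le C\gamma,\qquad|\mathbb E_\nu N_k-\mathbb E_\mu N_k|\le Cx^2d(\mu,\nu).\tag{3.10}$$
The last bound uses $\gamma U_j\le\gamma\omega_j+v_j^2$ and $d_\beta^2\le Cx^2d(\mu,\nu)^2/\gamma$. Also $|\mathbb E_\nu V_n^2-\mathbb E_\mu V_n^2|\le d(\mu,\nu)$. For these laws it follows that
$$\mathbb E_\nu N_k=O(\gamma x^2),\quad\mathbb E_\nu V_n^2=1+O(\gamma),\quad B_\nu=1+O(\gamma),\quad|B_\nu-B_\mu|\le Cd(\mu,\nu).$$

For $\nu=\mathbb P_g$, define $\ell(g)\in\mathbb B$, the gradient of $\Lambda$ at $\nu$, by
$$\ell_i(g)=u_i+N_{1,i}^\nu-\frac{v_i^2-\mathbb Ev_i^2+N_{2,i}^\nu}{2\sqrt{B_\nu}}.$$
The preceding bounds show that $\|\ell(g)-W\|\le C\gamma$ and $\|\ell(g)-\ell(g')\|\le C\gamma\|g-g'\|$. For $|\lambda-1|\le\eta/2$, the map $g\mapsto\lambda\ell(g)$ is therefore a contraction of $\mathbb B_0$. Its fixed point $g_\lambda$ is continuous in $\lambda$, and $\|g_\lambda-\lambda W\|\le C\gamma$.

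By Lemma 3.1(d), the continuous function $\lambda\mapsto\Lambda(\mathbb P_{g_\lambda})$ equals $x^2(\lambda-1+O(\gamma))$. It thus vanishes at some $\lambda=1+O(\gamma)$. Fix this $\lambda$, and put $g=g_\lambda$ and $\mathbb P_*=\mathbb P_g$. Then $\|g-W\|\le C\gamma$ and $G_i=g_i-\mathbb E_*g_i$. Lemma 3.1 now gives (i). It also shows that $\mathbb P_*$ and $\hat{\mathbb P}$ both satisfy the hypotheses of (ii).

*Step 2: linearization.* Write $B_*=B_{\mathbb P_*}$, and define
$$\mathcal R_k=N_k-\mathbb E_*N_k-\sum_i\{\mathbb E_*(N_k|\xi_i)-\mathbb E_*N_k\}.$$
Let $\mathcal L=\sum_i\mathcal L_i$, where $\mathcal L_i$ is $(v_i^2+N_{2,i}^{\mathbb P_*})/x$ centred under $\mathbb P_*$. By (3.10), the uncentred function is bounded by $Cb_i$. Put
$$\varrho(y)=\sqrt{B_*}+\frac{y-B_*}{2\sqrt{B_*}}-\sqrt{y_+}.$$
Since $g=\lambda\ell(g)$ and $\Lambda(\mathbb P_*)=0$, every admissible $\nu$ satisfies
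$$\Lambda(\nu)=\frac{\mathbb E_\nu G}\lambda+\mathbb E_\nu\mathcal R_1-\frac{\mathbb E_\nu\mathcal R_2}{2\sqrt{B_*}}+x^2\varrho(B_\nu),\qquad B_\nu-B_*=\frac{\mathbb E_\nu\mathcal L}x+\frac{\mathbb E_\nu\mathcal R_2}{x^2}.$$
For all real $s,t$ we have $|\varrho(B_*+s+t)|\le C\min\{|s+t|,(s+t)^2\}\le C(s^2+|t|)$. Hence
$$|\lambda\Lambda(\nu)-\mathbb E_\nu G|\le C\{|\mathbb E_\nu\mathcal R_1|+|\mathbb E_\nu\mathcal R_2|+(\mathbb E_\nu\mathcal L)^2\}.\tag{3.11}$$

Let $\phi$ be $\sum_i(g_i-W_i)$ centred under $\hat{\mathbb P}$, so that $d\mathbb P_*/d\hat{\mathbb P}=e^\phi/\hat{\mathbb E}e^\phi$. Lemma 3.2 applies to $\phi/(\sqrt\gamma\,x)$ under $\hat{\mathbb P}$. It gives
$$\log\hat{\mathbb E}e^{\pm\phi}\le C\gamma^2x^2,\qquad\mathrm{KL}(\hat{\mathbb P}|\mathbb P_*)=\log\hat{\mathbb E}e^\phi\le C\gamma^2x^2.\tag{3.12}$$

*Step 3: proof of (ii).* We use the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu|\mu)+\log\mathbb E_\mu e^f$. Let $\mathcal E(\alpha,\theta,v)=\alpha v-\theta(v^2-1)-\alpha^2/2$. For $v\ge0$,
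$$\begin{aligned}
\mathcal E(1,2,v)&\ge\tfrac12+\delta&&\text{if }v^2\le1-\delta,\\
\mathcal E(\alpha,\alpha^2/4,v)=\frac{v^2}{1+v^2}&\ge\tfrac12+\frac\delta6&&\text{if }v^2\ge1+\delta\text{ and }\alpha=\frac{2v}{1+v^2}.
\end{aligned}\tag{3.13}$$
In both cases $\alpha v\le2$.

Take $\nu$ as in (ii), and let $v^2=\mathbb E_\nu V_n^2$. Suppose $|v^2-1|>\delta$, and choose $(\alpha,\theta)$ as in (3.13). The entropy inequality for $f=\sum_i(\alpha u_i-\theta v_i^2)$, with Lemma 3.1(e), gives
$$\mathrm{KL}(\nu|\mathbb P)\ge(1/2+\delta/6-2c_2-C\gamma)x^2.$$
This contradicts the hypothesis, so $|v^2-1|\le\delta$. Consequently
$$\mathbb E_\nu\sum_iW_i\ge x^2\{1-(v-1)^2/2-c_2v\}\ge(1-\delta)x^2.\tag{3.14}$$
By Lemma 3.1(d),
$$\mathrm{KL}(\nu|\hat{\mathbb P})=\mathrm{KL}(\nu|\mathbb P)-\mathbb E_\nu\sum_iW_i+\sum_i\log\mathbb Ee^{W_i}\le2\delta x^2.$$
By (3.12) and the entropy inequality,
$$\mathcal K:=\mathrm{KL}(\nu|\mathbb P_*)=\mathrm{KL}(\nu|\hat{\mathbb P})-\mathbb E_\nu\phi+\log\hat{\mathbb E}e^\phi\le2\mathrm{KL}(\nu|\hat{\mathbb P})+C\gamma^2x^2\le5\delta x^2.$$

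We next derive a weighted Pinsker inequality, in the spirit of Bolley and Villani (2005). Let $d_b=\sum_i\int b_i|d\nu_i-d\mathbb P_{*,i}|$, and let $s_i$ be the sign of $d\nu_i/d\mathbb P_{*,i}-1$. Then $d_b=\mathbb E_\nu\sum_i(s_ib_i-\mathbb E_*s_ib_i)$. Lemma 3.2 and the entropy inequality give $sd_b\le\mathcal K+C\gamma s^2$ for $0<s\le cx$. Optimizing in $s$ yields
$$d_b^2\le C(\gamma\mathcal K+\mathcal K^2/x^2)\le C(\gamma+\delta)\mathcal K.$$

By Lemma 3.3, $|\mathbb E_\nu\mathcal R_k|\le Cd_b^2$. Also $|\mathbb E_\nu\mathcal L|\le Cd_b$. The right side of (3.11) is therefore at most $\mathcal K/2$ when $\delta$ and $c_1$ are small. Since $\mathrm{KL}(\nu|\mathbb P)=\mathcal K+I+\mathbb E_\nu G$, we obtain (3.1).

*Step 4: proof of (iii).* Apply (3.1) to $\hat{\mathbb P}$. By (3.12), $\Lambda(\hat{\mathbb P})=O(\gamma x^2)$ and $\lambda=1+O(\gamma)$,
$$I=\mathrm{KL}(\hat{\mathbb P}|\mathbb P)-\Lambda(\hat{\mathbb P})+O(\gamma^2x^2).$$
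To finish, substitute $\sqrt{B_{\hat{\mathbb P}}}=(1+B_{\hat{\mathbb P}})/2+O(\gamma^2)$ and
$$\mathrm{KL}(\hat{\mathbb P}|\mathbb P)=\hat{\mathbb E}(xS_n-x^2V_n^2/2)-\log\mathbb Ee^{xS_n-x^2V_n^2/2}.\qquad\square$$

**Proof of Proposition 3.2.** Take $h_i$ as in Lemma 3.1(e), and consider the product law with marginal densities $e^{h_i}/\mathbb Ee^{h_i}$. Since $h_i\ge-2$, these densities are bounded on $\{U_i\le1\}$ and equal $1+O(\omega_i+\rho_i)$ there.

Under this law, $\sum_i\bar v_i^2$ has mean $x^2(1+O(\gamma))$ and variance $O(\gamma x^2)$. By (3.6), the event $\{\max_iU_i>1\}$ has probability $O(\gamma x^2)$. By Chebyshev's inequality, $\{|V_n^2-1|>\delta\}$ thus has probability at most $C_\delta\gamma x^2$. Changing back to $\mathbb P$, we get for every real $t$
$$\mathbb P\Big(\sum_ih_i\ge tx^2-3,\ |V_n^2-1|>\delta\Big)\le C_\delta\gamma x^2e^{-(t-\alpha^2/2+\theta-C\gamma)x^2}.\tag{3.15}$$
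If $\theta\ge\alpha^2/4$ and $\alpha V_n\le3$, then on $\mathcal A$
$$\sum_ih_i\ge(\alpha V_n-\theta V_n^2-3c_2)x^2-3.$$

We split $\mathcal A\cap\{|V_n^2-1|>\delta\}$ into three cases.

- If $V_n^2<1-\delta$, use $(\alpha,\theta)=(1,2)$ and (3.13).
- If $\sqrt{1+\delta}<V_n\le4$, cover this range by at most $C_\delta$ intervals $[v_0,v_0+\delta/24]$ with $v_0^2\ge1+\delta$. On each, use $\alpha=2v_0/(1+v_0^2)$ and $\theta=\alpha^2/4$. There $\alpha v\le3$ and $|\partial_v\mathcal E|\le1$, so $\mathcal E\ge1/2+\delta/8$.
- If $V_n>4$, put $s=2/V_n<1/2$. On $\mathcal A$,
$$(1-2c_2)x^2-2\le\sum_i(su_i-s^2v_i^2/4)\le\sum_i(s\bar u_i+m_i)\le\max_{\alpha\in\{0,1/2\}}\sum_i(\alpha\bar u_i+m_i).$$
Use these two values of $\alpha$, with $\theta=0$.

In every case, (3.15) gives a bound $C_\delta\gamma x^2e^{-(1/2+\delta/12)x^2}$. Since $I\le(1/2+\delta/24)x^2$, their sum is at most $C_\delta\gamma x^{-1}e^{-I}$.

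On $\mathcal A\cap\{|V_n^2-1|\le\delta\}$, the computation in (3.14) gives $\sum_iW_i\ge(1-\delta)x^2-2$. Hence $d\mathbb P/d\hat{\mathbb P}\le e^2$ there. By Lemma 3.1(c) and (d),
$$G=\sum_iW_i+\phi-x^2+O(\gamma x^2).$$
So on this event, $G<-3\delta x^2-2$ forces $\phi<-\delta x^2$. Lemma 3.2 gives
$$\hat{\mathbb P}(\phi<-\delta x^2)\le C\gamma e^{-c\delta x^2/\sqrt\gamma}\le C\gamma e^{-x^2}\le C\gamma x^{-1}e^{-I}.\qquad\square$$

**Proof of Proposition 3.3.** Applying (3.11) to point masses, we may take
$$\Theta=C(|\mathcal R_1|+|\mathcal R_2|+\mathcal L^2).$$
We need two lemmas.

**Lemma 3.4.** *(a) $\mathbb E_*\Theta\le C\gamma$. There are $\Theta^{(i)}\ge0$, not depending on $\xi_i$, and $M_i\ge0$ such that*
$$|\Theta-\Theta^{(i)}|\le C\tilde b_i(M_i+\tilde b_i),\qquad\mathbb E_*(M_i^2|\xi_i)\le C\gamma,\qquad\mathbb E_*(M_i^4|\xi_i)\le C.$$

*(b) $\mathbb P_*(V_n^2>2)\le C\gamma e^{-cx^2}$, and $\mathbb P_*(\Theta>t)\le C\gamma e^{-c\pi(\sqrt t)}$ for $1\le t\le x^2$.*

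*Proof.* The variable $\Sigma=x^{-2}\sum_i(U_i+\mathbb E_*U_i)^2$ dominates both $V_n^2$ and $\sum_i\tilde b_i^2$. Expanding its powers and using Lemma 3.1(a), we get $\mathbb E_*\Sigma^p\le C_p$ for every integer $p\ge1$.

Let $E_l$ denote integration of the $l$th coordinate under $\mathbb P_*$. Fix $k\in\{1,2\}$. Telescoping twice gives
$$\mathcal R_k=\sum_i\sum_{j<i}d_{ji},\qquad d_{ji}=(1-E_j)(1-E_i)\Big(\prod_{l>j,\ l\ne i}E_l\Big)N_k.$$
By (3.8),
$$|d_{ji}|\le C\tilde b_i\tilde b_j\Big(1+\sum_{l<j}Y_l^2\Big).$$
Write $\sum_{j<i}d_{ji}=\tilde b_iM_i'$, with $M_i'=0$ where $\tilde b_i=0$. The terms $\tilde b_iM_i'$ are martingale differences in $i$. Given $\xi_i$, the variable $M_i'$ is itself a sum of martingale differences in $j$. By (3.7) and Burkholder's inequality,
$$\mathbb E_*(M_i'^2|\xi_i)\le C\gamma,\qquad\mathbb E_*(M_i'^4|\xi_i)\le C\mathbb E_*(1+\Sigma)^6\le C.$$
Hence $\mathbb E_*\mathcal R_k^2\le C\gamma^2$. As $\mathbb E_*\mathcal L^2\le C\gamma$, we get $\mathbb E_*\Theta\le C\gamma$.

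Put $\Theta^{(i)}=C\{|E_i\mathcal R_1|+|E_i\mathcal R_2|+(\mathcal L-\mathcal L_i)^2\}$, with the same $C$ as in $\Theta$. If the coordinates are relabelled so that $i$ comes last, then $\mathcal R_k-E_i\mathcal R_k$ is the last martingale difference above. Also
$$|\mathcal L^2-(\mathcal L-\mathcal L_i)^2|\le C\tilde b_i(|\mathcal L-\mathcal L_i|+\tilde b_i),$$
and $\mathcal L-\mathcal L_i$ obeys the same two moment bounds as $M_i'$. This proves (a).

The first bound in (b) is Lemma 3.2 for $x(V_n^2-\mathbb E_*V_n^2)$. For the second, multiply each $d_{ji}$ by $1\{\sum_{l<j}Y_l^2\le2\}$, and denote the resulting sums by $\mathcal R^\circ$ and $M_i^\circ$. Both martingale properties are preserved, and $\mathcal R^\circ=\mathcal R_k$ on $\{V_n^2\le2\}$.

Given $\xi_i$, Lemma 3.2 applies to $M_i^\circ$. Put $y=\sqrt t\ge1$. Integrating the tail, and using $\pi(s)-\pi(y)\ge s-y$ for $s\ge y$, gives
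$$\mathbb E_*\big((M_i^\circ)^21\{|M_i^\circ|>y\}\,\big|\,\xi_i\big)\le C\gamma e^{-c\pi(y)}.$$
Split each $\tilde b_iM_i^\circ$ according to whether $|M_i^\circ|\le y$, and centre both parts given $\xi_1,\dots,\xi_{i-1}$. This writes $\mathcal R^\circ=\mathcal R'+\mathcal R''$ as a sum of two martingales. The increments of $\mathcal R'/y$ are bounded by $3\tilde b_i$, and $\mathbb E_*(\mathcal R'')^2\le C\gamma^2e^{-c\pi(y)}$.

On $\{\Theta>t,\,V_n^2\le2\}$, either $|\mathcal L|>cy$, or, for one value of $k$, $|\mathcal R'|/y>cy$ or $|\mathcal R''|>c$. Lemma 3.2 and Chebyshev's inequality bound each of these probabilities by $C\gamma e^{-c\pi(y)}$. Finally $\pi(y)\le x^2$, so the event $\{V_n^2>2\}$ obeys the same bound. □

The next lemma uses Stein's method as in Chen and Shao (2007). Its first inequality is a form of Theorem 4.1 of Shao and Zhou (2016). We include a proof because $\chi$ depends on $\xi$ and not only on the summands.

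**Lemma 3.5.** *Under any product law, let $\zeta=\sum_i\zeta_i(\xi_i)$ have centred summands and unit variance, and put $\beta=\sum_i\mathbb E|\zeta_i|^3$. Let $\chi=\chi(\xi)$ and $\chi^{(i)}$ take values in $[0,1]$, with $\xi_i$ independent of $(\chi^{(i)},\zeta-\zeta_i)$. Put $D=\sum_i\mathbb E|\zeta_i(\chi-\chi^{(i)})|$. Then, for $a\in\mathbb R$ and $l\ge0$,*
$$\mathbb P(|\zeta|\le\chi)\le C(\beta+\mathbb E\chi+D),\qquad\mathbb E[\chi;\,a\le\zeta\le a+l]\le C(l+\beta)(\|\chi\|_2+D).$$

*Proof.* Let $f$ be bounded and $L$-Lipschitz in its second argument. Since $\mathbb E\zeta_if(\zeta-\zeta_i,\chi^{(i)})=0$,
$$\Big|\mathbb E\zeta f(\zeta,\chi)-\sum_i\mathbb E\zeta_i\{f(\zeta,\chi)-f(\zeta-\zeta_i,\chi)\}\Big|\le LD.$$
Let $\mathrm{cl}_t(w)=\max(-t,\min(w,t))$ and $\Upsilon_t=\sum_i|\zeta_i|\min(|\zeta_i|,t)$. From $\min(y,\beta)\ge y-y^2/(4\beta)$ we get $\mathbb E\Upsilon_\beta\ge3/4$. Also $\mathrm{Var}\,\Upsilon_\beta\le\beta^2$.

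Take $f(w,s)=s\,\mathrm{cl}_{l/2+\beta}(w-a-l/2)$. The sum in the display is at least
$$\mathbb E[\Upsilon_\beta\chi;\,a\le\zeta\le a+l]\ge\tfrac34\mathbb E[\chi;\,a\le\zeta\le a+l]-\beta\|\chi\|_2 .$$
Since $\mathbb E\zeta f(\zeta,\chi)\le(l/2+\beta)\|\chi\|_2$, the second inequality follows.

In the same way, $f(w,s)=\mathrm{cl}_{s+\beta}(w)$ gives $\frac34\mathbb P(|\zeta|\le\chi)\le2\beta+\mathbb E|\zeta|\chi+D$. The choice $f(w,s)=s\,\mathrm{cl}_1(w)$ gives $\mathbb E|\zeta|\chi\le\mathbb E\chi+\mathbb E\chi\Upsilon_2+D$. Since $\mathbb E\Upsilon_2\le1$ and $\mathrm{Var}\,\Upsilon_2\le2\beta$, we have $\mathbb E\chi\Upsilon_2\le\mathbb E\chi+(2\beta\mathbb E\chi)^{1/2}$. This proves the first inequality. □

We return to the proposition. Its first assertion follows from Lemma 3.4(b). We use Lemma 3.5 under $\mathbb P_*$ with $\zeta_i=G_i/\sigma_*$, so that $\beta\le C\gamma/x$.

By Lemma 3.4(a), (3.7) and Lemma 3.1(a),
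$$\sum_i\mathbb E_*|G_i(\Theta-\Theta^{(i)})|\le C\sqrt\gamma\sum_i\mathbb E_*|G_i|\tilde b_i+Cx^{-2}\sum_i\mathbb E_*U_i^3\le C\gamma x.$$
Take $\chi=\min(t\Xi/\sigma_*,1)$, and define $\chi^{(i)}$ in the same way from $\Theta^{(i)}$ and $\bar\Delta^{(i)}$. The first inequality of Lemma 3.5, together with $\mathbb P_*(t\Xi>\sigma_*)\le t\mathbb E_*\Xi/\sigma_*$, gives (3.2).

For (3.3), let $1\le t\le3\delta x^2$ and $m=\min(x,1/\gamma)$. Then $\pi(\sqrt t)$ is at least $m$, and it is also at least $t\min\{1/\gamma,(3\delta)^{-1/2}\}$. For small $\delta$ and $c_1$, Lemma 3.4(b) therefore gives
$$p:=\mathbb P_*(\Theta>t)\le C\gamma e^{-cm-16t}.$$
If $m=x$, this already implies (3.3).

Suppose $m=1/\gamma$, and take $\chi=\min\{1,(\Theta-t)_+\}$. Let $\chi^{(i)}$ and $\Theta^i$ be obtained from $\chi$ and $\Theta$ by replacing $\xi_i$ with an independent copy. By the Cauchy–Schwarz inequality and exchangeability,
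$$D^2\le2\sum_i\mathbb E_*(\chi-\chi^{(i)})_+^2\le4\sum_i\mathbb E_*\big[(\Theta-\Theta^{(i)})^2+(\Theta^i-\Theta^{(i)})^2;\,\Theta>t\big].$$
By Lemma 3.4(a), the first of the two sums is at most
$$C\Big(\mathbb E_*\Big[\sum_i\tilde b_i^2;\,\Theta>t\Big]\Big)^{1/2}\Big(\sum_i\mathbb E_*\tilde b_i^2(M_i+\tilde b_i)^4\Big)^{1/2}\le Cp^{1/4},$$
where we used the moment bounds on $\Sigma$. The second sum has the same bound, with $\tilde b_i$ and $M_i$ evaluated after the replacement. By the second inequality of Lemma 3.5 with $l=1/\sigma_*$, the left side of (3.3) is at most
$$Cx^{-1}p^{1/8}\le Cx^{-1}e^{-c/\gamma}e^{-2t}\le C\gamma x^{-1}e^{-2t}.\qquad\square$$

**Proof of Theorem 2.2.** Constants may now depend on $F$ and $J$. Put $\tau=x/\sqrt n$, $X_i=Y_i=\psi(\xi_i)/\sqrt n$, $Z_i=n^{-1/2}$, $c_0=1$, $\hat V_n=\sigma(F_n)$, and
$$H_1=D_{1n}=\sqrt n\{\vartheta(F_n)-\vartheta(F)\}-S_n,\qquad H_2=\sigma^2(F_n)-V_n^2.$$
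Then $\Delta_n=0$. Since $J(0)J(1)\ne0$, we have $1+|\psi(z)|\asymp1+|z|$.

Write $\mu_p(K)=\int|z|^pdK$ and $\psi_K=h_K-\int h_K\,dK$. Let $\mathcal J$ be a primitive of $J$, and put $J_0(u)=uJ(u)$ and $J_1(u)=(1-u)J(u)$. Integration by parts and Hoeffding's covariance identity give
$$\begin{gathered}
\vartheta(K)-\vartheta(F)=-\int\{\mathcal J(K)-\mathcal J(F)\}\,dt,\qquad\int\psi\,dK=-\int J(F)(K-F)\,dt,\\
\sigma^2(K)=2\iint_{s<t}J_0(K(s))J_1(K(t))\,ds\,dt.
\end{gathered}\tag{3.16}$$

*Step 1: bias.* For a sample from $K$ we claim that
$$|\mathbb E_K\vartheta(F_n)-\vartheta(K)|\le C\mu_1(K)/n,\qquad|\mathbb E_K\sigma^2(F_n)-\sigma^2(K)|\le C\mu_2(K)/n.\tag{3.17}$$
The first bound follows from Taylor's formula in (3.16).

For the second, let $s<t$. The biases of $J_0(F_n(s))$ and $J_1(F_n(t))$ are at most $CK(s)/n$ and $C(1-K(t))/n$ in absolute value. The variables $F_n(s)$ and $F_n(t)$ are associated, being decreasing functions of the sample. The covariance inequality of Newman (1980) therefore gives
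$$|\mathrm{Cov}(J_0(F_n(s)),J_1(F_n(t)))|\le\|J_0'\|_\infty\|J_1'\|_\infty\mathrm{Cov}(F_n(s),F_n(t))\le CK(s)(1-K(t))/n.$$
Since $|J_0(u)|\le Cu$ and $|J_1(u)|\le C(1-u)$, the bias of the product has a bound of the same form. Integrating over $s<t$ proves (3.17).

*Step 2: regularity.* We verify (2.1) with $\kappa=1$ and $\varepsilon=C/\sqrt n$. The growth condition follows from $|\vartheta(K)|\le C\mu_1(K)$ and $\sigma^2(K)\le C\mu_2(K)$. The means are bounded by (3.17).

Put $\alpha_i=1+|z_i|+|z_i'|\asymp\sqrt n\,[w_i]$ and $\iota_i(t)=1\{z_i\le t\}-1\{z_i'\le t\}$. Changing the $i$th observation moves $F_n$ by $\iota_i/n$. Every $K$ on the segment between the two empirical laws satisfies
$$\|K-F\|_\infty\le y_0,\qquad1+\mu_1(K)\le m_0+\alpha_i/n.$$
Here $y_0$ is $1/n$ plus the Kolmogorov distance from $F$ of the empirical law of the other observations, and $m_0=1+n^{-1}\sum_{l\ne i}|\xi_l|$. We have $\mathbb Ey_0^2\le C/n$ and $\mathbb Em_0^2\le C$.

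Differentiating (3.16) gives
$$|\nabla_iH_1|\le Cn^{-1/2}y_0\alpha_i,\qquad|\nabla_i\nabla_jH_1|\le Cn^{-3/2}\alpha_i.$$
These imply the conditions on $H_1$.

The derivative of $\mathrm{Var}_K(h_K)$ in the direction $\iota_i$ is
$$\psi_K(z_i)^2-\psi_K(z_i')^2+2\mathrm{Cov}_K(h_K,\dot h),\qquad\dot h(z)=\int_0^zJ'(K)\iota_i\,dt,\quad\|\dot h\|_\infty\le C\alpha_i.$$
At $z_i$ and $z_i'$ we have $|\psi_K-\psi|\le C(y_0\alpha_i+m_0)$ and $|\psi_K|+|\psi|\le C(\alpha_i+m_0)$. Hence $|\nabla_iH_2|\le Cn^{-1}(y_0\alpha_i+m_0)(\alpha_i+m_0)$, and
$$|\mathbb E\nabla_iH_2|\le C(n^{-1}\alpha_i+n^{-3/2}\alpha_i^2)\le\varepsilon[w_i+Y_i^2].$$

For the second difference, differentiate the double integral in (3.16) in the directions $\iota_i/n$ and $\iota_j/n$. Use
$$\int_s^\infty|J_1(K)|\,dt+\int_{-\infty}^s|J_0(K)|\,dt\le C(|s|+\mu_1(K)),$$
together with $\mu_1(K)\le C(1+V_{ij}^2)+(\alpha_i+\alpha_j)/n$ for the interpolating laws $K$. This gives
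$$|\nabla_i\nabla_jH_2|\le Cn^{-2}\{\alpha_i\alpha_j+\min(\alpha_i,\alpha_j)(\alpha_i+\alpha_j+V_{ij}^2)\}\le Cn^{-2}\alpha_i\alpha_j(1+V_{ij}^2).$$
So (2.1) holds. By Remark 2.2, Theorem 2.1 applies with $\gamma\le C\tau$ and $Q_{n,x}^*=0$.

*Step 3: the exceptional event.* Let $K$ have finite variance, and suppose $y=\|K-F\|_\infty\le\tau^{3/4}$. Put $v^2=\int\psi^2dK$. For small $\tau$, lower semicontinuity under weak convergence gives $v^2\ge1/2$. Hence $1+\mu_2(K)\le Cv^2$.

It follows that $|K(t)-F(t)|\le\min(y,Cv^2/t^2)$, and so $\int|K-F|\,dt\le C\sqrt y\,v$. Both $\|h_K-h_F\|_\infty$ and $|\int\psi\,dK|$ are at most $C\int|K-F|\,dt$. With (3.16), this yields
$$|\sigma(K)-v|\le C\tau^{3/8}v,\qquad\Big|\vartheta(K)-\vartheta(F)-\int\psi\,dK\Big|\le C\tau^{9/8}v.\tag{3.18}$$
For small $\tau$, therefore,
$$\vartheta(K)-\vartheta(F)\ge\tau\sigma(K)\quad\Longrightarrow\quad\int\psi\,dK\ge(1-c_2)\tau v.\tag{3.19}$$

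Apply (3.19) to $K=F_n$. The inequality $\mathbb P(\|F_n-F\|_\infty>y)\le2e^{-2ny^2}$ of Massart (1990) gives
$$\mathbb P(\{T_n\ge x\}\cap\mathcal B)\le2e^{-2x^2/\sqrt\tau}\le C\tau e^{-x^2}\le C\tau[1-\Phi(x)]\Psi_{n,x}.$$
This proves (2.7) with $I_n(x)$ in place of $n\mathcal I(\tau)$.

*Step 4: the exponent.* We show that $I_n(x)=n\mathcal I(\tau)+O(\tau)$. Write $\Lambda_x$ to indicate the level. If $\mathrm{KL}(K|F)\le4\tau^2$, Pinsker's inequality shows that Step 3 applies to $K$. If also $\int\psi^2dK\le2$, then (3.17) and (3.18) give $\sigma(K)\ge1/2$ and
$$\Lambda_{x'}(K^{\otimes n})=x'\{\sqrt n(\vartheta(K)-\vartheta(F))-x'\sigma(K)\}+O(\tau),\qquad x\le x'\le2x.\tag{3.20}$$

Let $x'=x+C_0/\sqrt n$. By uniqueness and symmetry, the minimizers at $x$ and $x'$ have the form $K_*^{\otimes n}$ and $K'^{\otimes n}$. For large $C_0$, (3.20) shows that $K'$ is feasible for $\mathcal I(\tau)$. So $n\mathcal I(\tau)\le I_n(x')$.

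By Proposition 3.1(i), for small $\tau$ we may apply (3.1) at level $x'$ to $K_*^{\otimes n}$. Since $\Lambda_x(K_*^{\otimes n})=0$, we have $\Lambda_{x'}(K_*^{\otimes n})=O(x(x'-x))=O(\tau)$. Hence
$$n\mathcal I(\tau)\le I_n(x')\le I_n(x)+C\tau<(1/2+c_2)x^2.$$

Conversely, let $K$ be feasible for $\mathcal I(\tau)$, with $n\mathrm{KL}(K|F)\le(1/2+c_2)x^2$. By (3.19), $K^{\otimes n}\in\mathcal M_x$. Proposition 3.1(ii) and (3.20) then give $n\mathrm{KL}(K|F)\ge I_n(x)-C\tau$. This completes the proof of (2.7).

*Step 5: the expansion.* Let $d\hat F$ be proportional to $e^{\tau\psi-\tau^2\psi^2/2}dF$. Divide (2.6) by $n$, and let $n\to\infty$ with $\tau$ fixed. By Step 4 and (3.17),
$$\frac{\tau^2}2-\mathcal I(\tau)=\log\int e^{\tau\psi-\tau^2\psi^2/2}dF+\tau A_1-\frac{\tau^2}2A_2+O(\tau^4),$$
where $A_1=\vartheta(\hat F)-\vartheta(F)-\int\psi\,d\hat F$ and $A_2=\sigma^2(\hat F)-\int\psi^2d\hat F$.

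We have $d\hat F/dF=1+\tau\psi+O(\tau^2(1+\psi^2))$. The finite third moment then gives $\hat F-F=\tau\Gamma+O(\tau^2)$ in both $L^1(dt)$ and $L^\infty(dt)$. By (3.16),
$$A_1=-\frac{\tau^2}2\int J'(F)\Gamma^2dt+O(\tau^3).$$
The function $k=h_{\hat F}-h_F$ satisfies $\|k\|_\infty\le C\tau$, and $\int\psi\,d\hat F=O(\tau)$. Therefore
$$A_2=2\int\psi k\,dF+O(\tau^2)=-2\int\{J(\hat F)-J(F)\}\Gamma\,dt+O(\tau^2)=-2\tau\int J'(F)\Gamma^2dt+O(\tau^2).$$
Substituting these expressions proves (2.8). □

## References

Bobkov, S. G., Götze, F., and Sambale, H. (2019). Higher order concentration of measure. *Communications in Contemporary Mathematics*, 21(3):1850043.

Bolley, F. and Villani, C. (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Annales de la Faculté des Sciences de Toulouse*, 14(3):331–352.

Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Advances in Mathematics*, 299:396–450.

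Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13(2):581–599.

Gao, L., Shao, Q.-M., and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *The Annals of Statistics*, 50(2):673–697.

Gribkova, N. (2017). Cramér type large deviations for trimmed L-statistics. *Probability and Mathematical Statistics*, 37(1):101–118.

Jing, B.-Y., Liu, Y., Wang, S., and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.

Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *The Annals of Probability*, 31(4):2167–2215.

Jing, B.-Y., Shao, Q.-M., and Zhou, W. (2004). Saddlepoint approximation for Student's t-statistic with no moment conditions. *The Annals of Statistics*, 32(6):2679–2711.

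Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Sharp Cramér-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.

Liu, S.-H., Shao, Q.-M., and Xu, J.-Y. Cramér-type moderate deviation for general self-normalized non-linear statistics. Manuscript.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283.

Maurer, A. (2019). A Bernstein-type inequality for functions of bounded interaction. *Bernoulli*, 25(2):1451–1471.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, 74(2):119–128.

Shao, Q.-M. (1997). Self-normalized large deviations. *The Annals of Probability*, 25(1):285–328.

Shao, Q.-M. (1999). A Cramér type large deviation result for Student's t-statistic. *Journal of Theoretical Probability*, 12(2):385–398.

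Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 22(4):2029–2079.

Vandemaele, M. and Veraverbeke, N. (1982). Cramér type large deviations for linear combinations of order statistics. *The Annals of Probability*, 10(2):423–434.

Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. *Journal of Theoretical Probability*, 24(2):307–329.
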